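# How Rich Must a Trustworthy User Model Be? Nearly Tight Dimension Bounds for Bayesian Feed Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform with $k$ feeds can let each user pick one, or it can infer the right feed from clicks. In the second case, users may click strategically unless they can trust the inference. We ask how rich the platform's user models must be to earn this trust. We work in the framework of Cen, Ilyas, and Mądry, where the platform updates by Bayes' rule and users evaluate the worst belief that survives iterated elimination. Feeds are fixed and have full support, and users' tastes may fluctuate from round to round.

For platforms that select among the feeds, we show that the worst-case embedding dimension needed to come within any fixed $\varepsilon\in(0,1)$ of every user's best feed is $\exp(\widetilde\Theta(\sqrt k))$. The lower bound uses feeds that explore very rarely. For each polynomial bound on the dimension, however, a small constant exploration rate already gives some user a constant gain from strategizing, provided that the platform serves single-interest users correctly. For feeds within a factor of three of one another, small fixed $\varepsilon$, and large $k$, the worst-case dimension is $k^{\Theta(\log(1/\varepsilon))}$, even if the platform may blend feeds. These costs come from unweighted training on self-selected data: with importance-weighted updates, $k$ models suffice.

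## 1 Introduction

Recommender systems describe their users with embeddings that are much smaller than their catalogs. Such models are misspecified, so the model that best fits a user depends on which items the user was shown. Those items were in turn chosen by the model. A user can therefore behave sincerely forever and still receive the wrong feed, which gives them a reason to behave otherwise.

Cen, Ilyas, and Mądry [CIM23] formalize this problem. They call a platform *trustworthy* if sincere behavior is optimal for the user and gives the user a high enough long-run payoff. They identify misspecification as a source of distrust, caution against addressing it by enlarging the hypothesis class, and recommend letting users choose among several algorithms. Their positive result on counterfactual estimation uses a hypothesis class with a free parameter for every item.

This leaves a quantitative question. A platform that only has to choose among $k$ feeds needs just $k$ numbers about each user. *How large a user model does it need in order to be trustworthy?*

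**Contributions.** We determine the worst-case answer up to logarithmic factors in the exponent. The dependence on the catalog can be removed entirely, but the remaining dependence on $k$ is exponential in $\sqrt k$.

### 1.1 Summary of contributions

We use the click payoffs of [CIM23] with a hidden, independently drawn mood. As in their definition of trustworthiness, payoffs are worst-case over the beliefs that survive iterated elimination. The *dimension* of a hypothesis class is the dimension of the span of its log-odds. It is at most the number of user models.

**Small models give almost no guarantee.** For each fixed $\varepsilon<1$, we construct $k$ rarely exploring feeds such that a platform selecting among them needs dimension $2^{\Omega(\sqrt k)}$ to keep every user within $\varepsilon$ of their best feed (Theorem 1(a)). Sincere payoffs lie in $[0,1]$, so this rules out every nontrivial constant guarantee. The same dimension is needed to predict a feed's click rate from data gathered under an arbitrary fixed blend of the feeds (Theorem 1(c)).

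**Polynomial-size models invite strategization.** For each $C$, there are feeds with a constant exploration rate on which any selecting platform of dimension $k^C$ fails in one of two ways once $k$ is large. Either it misserves a user who likes exactly one topic, or some user gains $\Omega(1/C)$ by strategizing (Theorem 1(b)). This holds for every finite effort cost.

**The exponent $\sqrt k$ is correct.** For any $k$ full-support feeds on any finite catalog, dimension $\exp(O(\sqrt k\log^2(k/\varepsilon)))$ suffices for $\varepsilon$-approximate trust (Theorem 3).

**Generous exploration lowers the cost.** Suppose that the feeds agree within a factor of three on every item. For small fixed $\varepsilon$ and large $k$, the worst-case dimension is then $k^{\Theta(\log(1/\varepsilon))}$. Here the lower bound covers every algorithm that serves blends of the feeds (Theorems 2 and 3).

## 2 Related work

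The closest work is [CIM23], from which we take the model and the definition of trust. User strategization is also studied theoretically in [HHP23] and experimentally in [CIA+24]. We know of no earlier lower bound on the model complexity that trust requires.

From the literature on misspecified learning, we use Berk–Nash equilibrium [EP16] and iterated elimination [FII20]. Our fixed-point argument extends the usual equilibrium existence proof with a fictitious player, in the style of [AD54], who chooses the user.

It is well known that a regression can be corrected for covariate shift by including importance weights among its features [BR05] or its multiaccuracy tests [KKG+22]. Our upper bound relies on this principle. What we add is a nearly tight bound on the number of features needed to cover all blends of $k$ distributions, and a proof that trust forces this cost even though the platform controls what it shows. Confounding by a system's own decisions, and its correction by reweighting, are discussed in [BPQ+13].

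The exponent $\sqrt k$ comes from set disjointness under product distributions [BFS86]; see [HMST26] for recent work. Lemma B.2 adapts the idea behind the protocol of [BFS86]. Klivans and Sherstov [KS10] prove a $2^{\Omega(\sqrt k)}$ dimension bound for *pointwise* approximation of disjunctions. That bound does not apply here, since our errors are averaged over a catalog with independent attributes. Under such distributions, disjunctions have $L^1$ approximations of dimension $k^{O(\log(1/\varepsilon))}$ [BOW10, FK15]. Our problem is harder because errors are weighted by the platform's own feed. The final step of our lower bounds is a standard argument by correlation with orthogonal characters.

## 3 Model

We specialize [CIM23] to the click payoffs of their Section 5 and the hidden state of their Section 7.3. We write $\langle f,g\rangle=\sum_z f(z)g(z)$. Products and ratios of functions are pointwise.

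### 3.1 Setup

**Users.** The catalog $\mathcal Z$ is finite, and a *user* is a vector $x\in[0,1]^{\mathcal Z}$. When shown $z$, the user privately draws an affinity $a$, independently of the past. It equals $+1$ with probability $x(z)$ and $-1$ otherwise. Clicking pays $a$ and ignoring pays $0$. A *naive* user clicks exactly when $a=+1$.

Each departure from naive behavior loses one unit of payoff and incurs an effort cost $\lambda\ge0$. Hence the best way for user $x$ to display click probabilities $x'$ earns $x(z)-(1+\lambda)|x'(z)-x(z)|$ on item $z$.

**Feeds.** A *menu* consists of $k\geq 2$ full-support distributions $r_1,\dots,r_k$ on $\mathcal Z$, called *feeds*. A *blend* is a convex combination of feeds. The value of feed $j$ to a naive user is $v_j(x)=\langle r_j,x\rangle$, which is also its click rate.

**User models.** The hypothesis class $\widehat{\mathcal Q}$ is a finite set of click models $\hat q_i\in(0,1)^{\mathcal Z}$. Write $\theta_i=\ln(\hat q_i/(1-\hat q_i))$ and define
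$$\dim\widehat{\mathcal Q}=\dim\operatorname{span}\{\theta_i\}\le|\widehat{\mathcal Q}|.$$
This is the least dimension in which the log-odds are inner products of model embeddings and item embeddings. If items are drawn from $s$ and clicked with probabilities $x$, the expected log-likelihood of log-odds $\theta$ is
$$L(\theta;s,x)=\langle s\theta,x\rangle-\langle s,\ln(1+e^{\theta})\rangle. \tag{1}$$

**Algorithms.** The platform updates a belief $\mu\in\Delta(\widehat{\mathcal Q})$ by Bayes' rule. Its *algorithm* $p$ maps each belief to a blend $p(\mu)$. We write $\delta_i$ for the point mass on model $i$. We call $p$ a *selector* in either of two cases:

- $p(\mu)$ is always a single feed, as in greedy selection;
- each model is assigned a feed, and $p(\mu)$ is a blend of the feeds assigned to the support of $\mu$, as in posterior sampling.

### 3.2 Strategization and trust

Given a set $\mathcal Q'$ of models, say that $i\in\mathcal Q'$ is *dominated* if some $l\in\mathcal Q'$ satisfies
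$$L(\theta_l;p(\mu),x)>L(\theta_i;p(\mu),x)\qquad\text{for all }\mu\in\Delta(\mathcal Q').$$
Start from $\widehat{\mathcal Q}$ and repeatedly delete all dominated models. Let $S(x)$ be the set that remains. This is the set $S^\infty$ with which [CIM23] define trustworthiness.

The long-run payoff of user $x$ from displaying $x'$ is
$$W(x\to x')=\inf_{\mu\in\Delta(S(x'))}\big\langle p(\mu),\;x-(1+\lambda)|x'-x|\big\rangle .$$
Write $W(x)=W(x\to x)$ and define
$$\operatorname{gain}(x)=\sup_{x'}W(x\to x')-W(x),\qquad \operatorname{regret}(x)=\max_j v_j(x)-W(x).$$
In [CIM23, Section 7.1], the platform is $\kappa$-trustworthy for $x$ if $\operatorname{gain}(x)=0$ and $W(x)\ge\kappa$. We allow some slack, and we set $\kappa$ by what the user would get from choosing a feed directly.

**Definition.** A platform $(p,\widehat{\mathcal Q})$ is *trustworthy within $\varepsilon$* if $\operatorname{gain}(x)\le\varepsilon$ and $\operatorname{regret}(x)\le\varepsilon$ for every user $x$.

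No strategy earns more than $\max_jv_j(x)$. Thus $\operatorname{gain}(x)\le\operatorname{regret}(x)$, and the second condition implies the first. Theorem 1(b) treats the first condition separately.

## 4 Stylized example

### 4.1 A catalog of tagged items

All our lower bounds use one family of menus. Let $\mathcal Z=\{0,1\}^k$, where $z_j=1$ means that the item carries tag $j$. Let $u$ be the distribution under which tags appear independently with probability $\beta$. Feed $j$ draws from $u$ with probability $\eta$, the *exploration rate*. Otherwise it draws from $u$ conditioned on tag $j$:
$$r_j(z)=u(z)\Big(\eta+(1-\eta)\frac{z_j}{\beta}\Big).$$
We call this the *$(\beta,\eta)$-tag menu*.

The *fan* of tag $j$ is the user $x(z)=z_j$. A platform *serves fans* if each of these $k$ users has zero regret.

### 4.2 One feature per feed is not enough

Take $k=2$ and $\beta=\eta=1/2$, and suppose that all log-odds are affine in the tags. Consider the user
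$$\tilde x(0,0)=0,\quad \tilde x(0,1)=1,\quad \tilde x(1,0)=\tfrac23,\quad \tilde x(1,1)=\tfrac13 .$$
Under feed 1, this user's click rate is $1/2$ overall and also conditionally on either tag. By (1), every model then has the same expected log-likelihood for $\tilde x$ as for the constant user $1/2$. Yet $v_2(\tilde x)=7/12$. The preference for feed 2 is hidden in an interaction between tags, as in Simpson's paradox.

Adding the feature $z_1z_2$ repairs this example. Under a blend of $d$ feeds, however, preferences can hide in interactions among all $d$ tags, and there are $\binom kd$ sets of tags to cover. A platform might hope to avoid such blends. We show that some user always makes the blend an equilibrium of any good selector.

## 5 The dimension cost of trust

### 5.1 Small models cannot earn trust

**Theorem 1.** *Let $0<\sigma\le1/20$, let $1\le d\le k-2$ be an integer, and set $\beta=\sigma/(d+1)$. Consider the $(\beta,\eta)$-tag menu with $0<\eta\le\beta^{d+3}$, and suppose that*
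$$\dim\widehat{\mathcal Q}\le D:=\beta^5\Big(\frac{\sigma(k-2)}{d(d+1)}\Big)^{d/2}.$$

*(a) Under every selector, some user has regret at least $1-7\sigma$.*

*(b) Under every selector that serves fans, and for every $\lambda\ge0$, some user has gain greater than $1/(2d+5)$.*

*(c) There are a blend $s$ and users $x,\tilde x$ such that $S(x)=S(\tilde x)$ under the constant algorithm $p\equiv s$, while $v_k(\tilde x)-v_k(x)\ge1-8\sigma$. Thus each surviving model mispredicts the click rate of feed $k$ by at least $1/2-4\sigma$ for one of these two naive users.*

*Proof.* See Appendix A. A fixed-point argument produces a user for whom a prescribed blend is an equilibrium. This blend puts nearly all its weight on $d$ feeds, whose tags cover little of the catalog. We choose these tags so that the models cannot isolate the rest of the catalog. We can then rewrite the user's tastes there without changing any expected log-likelihood. The equilibrium persists, but it now includes a very poor feed. $\square$

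Two choices of $d$ are of particular interest. In both, $\sigma$ is fixed and $k\to\infty$.

- For $d=\lfloor\sqrt{\sigma k}/2\rfloor$, we have $D\ge\beta^52^{d/2}=2^{\Omega(\sqrt k)}$. The exploration rate may be taken to be $\exp(-\Theta(\sqrt k\log k))$.
- For fixed $d$, we have $D=\Omega(k^{d/2})$. The exploration rate and the gain in (b) are then constants.

### 5.2 Exploration and blending do not give a fixed polynomial

The next result applies to arbitrary algorithms and to feeds that explore half of the time.

**Theorem 2.** *Let $1\le d\le k-2$ be an integer and let $\varepsilon\le64^{-d}/256$. On the $(\frac12,\frac12)$-tag menu, every platform that is trustworthy within $\varepsilon$ satisfies*
$$\dim\widehat{\mathcal Q}+1>\frac1{64}\Big(\frac{k-2}{1024\,d}\Big)^{d/2}.$$

*Proof.* See Appendix A.4. We steer the platform close to the uniform blend $s^*$ of $d$ chosen feeds. Trust then forces the span of the log-odds and the constants to approximate $r_k/s^*$. This ratio correlates with the parity of the chosen tags. $\square$

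### 5.3 Both lower bounds are nearly tight

**Theorem 3.** *There is an absolute constant $C$ such that, for every menu and every $0<\varepsilon\le1/2$, some finite class $\widehat{\mathcal Q}$ with*
$$\dim\widehat{\mathcal Q}\le\exp\big(C\sqrt k\,\ln^2(k/\varepsilon)\big)$$
*has the following properties.*

*(a) Under every algorithm, for every user $x$, each model $i\in S(x)$ satisfies $|\langle r,\hat q_i-x\rangle|\le\varepsilon/2$ for all blends $r$.*

*(b) The selector that samples a model from its belief and serves that model's best feed is trustworthy within $\varepsilon$, for every $\lambda\ge0$.*

*If $r_i\le\Gamma r_j$ pointwise for all $i,j$, where $\Gamma>1$, then dimension $k(k+1)^{\lceil\Gamma\ln(8/\varepsilon)\rceil}$ suffices.*

*Proof.* See Appendix B. It is enough to approximate every importance weight $r_j/s$. We split the catalog according to which feed contributes most to $s$. On each part, a polynomial of degree about $\sqrt k$ does the job. The parts depend on $s$, but up to small error they can be assembled from $\exp(\widetilde O(\sqrt k))$ fixed pieces. $\square$

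The $(\frac12,\frac12)$-tag menu has $\Gamma=3$, so the three theorems combine as follows.

**Corollary 4.** *Fix $\varepsilon\in(0,1)$ and let $k\to\infty$. In the worst case over menus, the least dimension at which some selector is trustworthy within $\varepsilon$ is $\exp(\widetilde\Theta(\sqrt k))$. For sufficiently small $\varepsilon$, the worst case over menus with $\Gamma=3$ is $k^{\Theta(\log(1/\varepsilon))}$, both for selectors and for arbitrary algorithms.*

These results also show how far the hypothesis class in the counterfactual guarantee of [CIM23, Section 6.5] can be reduced. When the deployed and counterfactual algorithms are fixed blends of $k$ feeds, Theorem 3(a) makes the dimension independent of the catalog. By Theorem 1(c), the exponent $\sqrt k$ cannot be lowered for any fixed error below $1/2$.

## 6 Implications for algorithm design

### 6.1 Interventions that avoid the cost

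**Offering the feeds directly.** A user who picks a fixed feed has zero regret and no reason to strategize. Corollary 4 therefore quantifies the recommendation of [CIM23] to offer multiple algorithms: a choice among $k$ options can replace a model of dimension $2^{\Omega(\sqrt k)}$.

**Changing the update rule.** Standard importance weighting also removes the cost.

**Proposition 5.** *Fix a menu, $\varepsilon>0$, and a full-support distribution $u_0$. Suppose that the platform multiplies the log-likelihood of its observation at time $t$ by $u_0(Z_t)/p(\mu_t)(Z_t)$, where $Z_t$ is the item shown. There are $k$ models, one per feed, such that for every algorithm, full-support prior, and naive user, the belief almost surely concentrates on models whose feeds are within $\varepsilon$ of the best.*

*Proof.* Let $\theta_j=r_j/u_0-b$. By (1), $L(\theta_j;u_0,x)=v_j(x)-b\langle u_0,x\rangle-c_j$, where $c_j$ does not depend on $x$ and lies in $(0,\varepsilon)$ for large $b$. The weighted increments are bounded and have conditional mean $L(\theta_j;u_0,x)$. By the strong law for martingale differences, the belief concentrates on the maximizers of this mean. $\square$

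Changing the loss without reweighting does not help. Our lower bounds use only that (1) equals $\langle s\theta_i,x\rangle$ plus a term that is linear in $s$ and independent of $x$. They therefore hold when elimination uses any fixed finite losses $\ell_i(z,\text{click})$, with $\theta_i=\ell_i(\cdot,0)-\ell_i(\cdot,1)$.

### 6.2 Scope of the results

The lower bounds quantify over all users in $[0,1]^{\mathcal Z}$. We do not show that the bad users have deterministic tastes or form a set of positive measure. Theorems 1(a), 1(b), and 2 concern the worst surviving belief, as the definition of trustworthiness does. We do not claim that the belief process converges to that belief with positive probability.

Theorem 3 bounds dimension only, and its class may contain very many models. We also leave open whether blending algorithms need superpolynomial dimension at a fixed $\varepsilon$.

## References

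- [AD54] K. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. *Econometrica*, 1954.
- [BFS86] L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. *FOCS*, 1986.
- [BOW10] E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 2010.
- [BPQ+13] L. Bottou, J. Peters, J. Quiñonero-Candela, et al. Counterfactual reasoning and learning systems. *JMLR*, 2013.
- [BR05] H. Bang and J. Robins. Doubly robust estimation in missing data and causal inference models. *Biometrics*, 2005.
- [CIA+24] S. Cen, A. Ilyas, J. Allen, H. Li, and A. Mądry. Measuring strategization in recommendation. arXiv:2405.05596.
- [CIM23] S. Cen, A. Ilyas, and A. Mądry. User strategization and trustworthy algorithms. arXiv:2312.17666.
- [EP16] I. Esponda and D. Pouzo. Berk–Nash equilibrium. *Econometrica*, 2016.
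- [FII20] M. Frick, R. Iijima, and Y. Ishii. Stability and robustness in misspecified learning models. Working paper, 2020.
- [FK15] V. Feldman and P. Kothari. Agnostic learning of disjunctions on symmetric distributions. *JMLR*, 2015.
- [HHP23] A. Haupt, D. Hadfield-Menell, and C. Podimata. Recommending to strategic users. Preprint, 2023.
- [HMST26] Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon. Communication complexity of disjointness under product distributions. arXiv:2603.19490.
- [KKG+22] M. Kim, C. Kern, S. Goldwasser, F. Kreuter, and O. Reingold. Universal adaptability. *PNAS*, 2022.
- [KS10] A. Klivans and A. Sherstov. Lower bounds for agnostic learning via approximate rank. *Computational Complexity*, 2010.

# Appendix

## A Omitted proofs: lower bounds

### A.1 Steering the platform to a chosen blend

For each model $i$, fix $\alpha^i\in\Delta([k])$ with $p(\delta_i)=\sum_j\alpha^i_jr_j$. For a selector, take $\alpha^i$ to be a vertex. Set
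$$\alpha(\mu)=\sum_i\mu_i\alpha^i,\qquad s(\mu)=\sum_i\mu_i\,p(\delta_i)=\sum_j\alpha_j(\mu)r_j .$$
Call $\mu$ an *equilibrium for $x$* if every model in its support maximizes $L(\theta_i;s(\mu),x)$ over the class.

**Lemma A.1.** *If $\mu$ is an equilibrium for $x$, then $\operatorname{supp}\mu\subseteq S(x)$. Consequently $W(x)\le\langle s(\mu),x\rangle$. For a selector, $W(x)\le v_j(x)$ whenever $\alpha_j(\mu)>0$.*

*Proof.* Suppose that the whole support is present before some round, and that $l$ dominates a member $i$ of it. Then $L(\theta_l;p(\delta_m),x)>L(\theta_i;p(\delta_m),x)$ for every $m\in\operatorname{supp}\mu$. Since $L$ is linear in $s$, averaging over $m\sim\mu$ contradicts the optimality of $i$. So the support survives every round. It follows that $W(x)\le\langle p(\delta_i),x\rangle$ for each $i\in\operatorname{supp}\mu$, which gives both inequalities. $\square$

**Lemma A.2.** *Let $\alpha^*\in\Delta([k])$ be supported on $J$, and let $C_J=\{t\in[0,1]^k:t_j=0\text{ for }j\notin J\}$. Let $t\mapsto x_t$ be a continuous map from $C_J$ to users. There are $t\in C_J$ and an equilibrium $\mu$ for $x_t$ such that, for all $j\in[k]$,*
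$$\alpha_j(\mu)<\alpha_j^*\ \Rightarrow\ t_j=1,\qquad \alpha_j(\mu)>\alpha_j^*\ \Rightarrow\ t_j=0 .$$

*Proof.* On $\Delta(\widehat{\mathcal Q})\times C_J$, consider the correspondence
$$(\mu,t)\ \mapsto\ \Delta\Big(\arg\max_iL(\theta_i;s(\mu),x_t)\Big)\times\arg\max_{t'\in C_J}\sum_jt'_j\big(\alpha^*_j-\alpha_j(\mu)\big).$$
Its values are nonempty and convex. Its graph is closed, because $s(\mu)$ and $\alpha(\mu)$ are linear in $\mu$ whether or not $p$ is continuous. Kakutani's theorem gives a fixed point. For $j\in J$, the implications follow from the optimality of $t$. For $j\notin J$, they hold because $\alpha_j^*=t_j=0$. $\square$

### A.2 Hiding a user's preferences

For the rest of Appendix A, $\mathbb E$ denotes expectation under $u$. For $T\subseteq[k]$, let
$$\psi_T(z)=\prod_{j\in T}(1-z_j/\beta).$$
These functions are orthogonal in $L^2(u)$. For $|T|=d$, we have $|\psi_T|\le\beta^{-d}$ and $\mathbb E\psi_T^2=((1-\beta)/\beta)^d\le\beta^{-d}$.

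**Lemma A.3.** *Let $\delta>0$, and let $\mathcal F\subseteq\mathbb R^{\mathcal Z}$ be a subspace of dimension $R$, where $R^2\le\delta^3\beta^d\binom{k-2}d$. There are a set $G\subseteq\mathcal Z$ with $u(G^c)\le\delta$ and a $d$-element set $T\subseteq[k-2]$ such that*
$$|\mathbb E[f\mathbf 1_G\psi_T]|\le\delta\,\mathbb E|f|\qquad\text{for all }f\in\mathcal F .$$

*Proof.* Assume $R\ge1$. By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Take such a basis $b_1,\dots,b_R$ of $\mathcal F\subseteq L^1(u)$, and put $h=\sum_l|b_l|$. Then $\mathbb Eh=R$, and $|f|\le h\,\mathbb E|f|$ pointwise for every $f\in\mathcal F$.

Let $G=\{h\le R/\delta\}$. Markov's inequality gives $u(G^c)\le\delta$. Moreover,
$$\mathbb E[(f\mathbf 1_G)^2]\le(R/\delta)(\mathbb E|f|)^2 .$$
Let $P$ be the orthogonal projection in $L^2(u)$ onto $\{f\mathbf 1_G:f\in\mathcal F\}$. By orthogonality, $\sum_T\|P\psi_T\|_2^2/\|\psi_T\|_2^2\le\operatorname{tr}P\le R$. So some $d$-element $T\subseteq[k-2]$ has
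$$\|P\psi_T\|_2^2\le R\beta^{-d}\Big/\tbinom{k-2}d\le\delta^3/R.$$
Cauchy–Schwarz completes the proof. $\square$

Now adopt the parameters of Theorem 1. Given a $d$-element set $T\subseteq[k-2]$, let $J=T\cup\{k-1\}$ and define
$$s^*=\eta\,r_{k-1}+\frac{1-\eta}d\sum_{j\in T}r_j,\qquad x_t(z)=\sigma+(1-2\sigma)\max_{j\in J}t_jz_j\quad(t\in C_J).$$
Let $\alpha^*$ be the displayed coefficient vector of $s^*$. Under $r_l$, tag $l$ appears with probability at least $1-\eta$, and each other tag appears with probability $\beta$. Since $(d+1)\beta=\sigma$ and $\eta\le\sigma$,
$$t_l=1\ \Rightarrow\ v_l(x_t)\ge1-2\sigma,\qquad t_l=0\ \Rightarrow\ v_l(x_t)\le2\sigma. \tag{2}$$
In particular, every $x_t$ lies in the polytope
$$\mathcal X=\{x\in[0,1]^{\mathcal Z}:\ v_l(x)\le3\sigma\text{ for all }l\notin J\cup\{k\}\}.$$

**Lemma A.4.** *If $\dim\widehat{\mathcal Q}\le D$, then $T$ can be chosen so that, for every $t\in C_J$, some $\tilde x\in\mathcal X$ satisfies*
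$$L(\theta_i;s^*,\tilde x)=L(\theta_i;s^*,x_t)\ \text{ for all }i,\qquad v_k(\tilde x)-v_{k-1}(\tilde x)\ge1-7\sigma .$$

*Proof.* Let $\mathcal F_0$ be the span of the log-odds. Let $\mathcal F$ be the span of all products $\theta\varphi$, where $\theta\in\mathcal F_0$ and $\varphi$ depends only on $(z_{k-1},z_k)$. Then $\dim\mathcal F\le4D$. Since $16\beta\le1$,
$$(4D)^2=16\beta^{10}\Big(\frac{\beta(k-2)}d\Big)^d\le\beta^9\beta^d\binom{k-2}d .$$
Apply Lemma A.3 with $\delta=\beta^3$ to obtain $G$ and $T$.

Fix $t$, and write $x=x_t$ and $w=r_k-r_{k-1}$. By (1), it suffices to show that the linear program
$$\max\{\langle w,x'\rangle:\ x'\in\mathcal X,\ \langle s^*\theta,x'-x\rangle=0\text{ for all }\theta\in\mathcal F_0\}$$
has value at least $1-7\sigma$. The program is feasible, since $x\in\mathcal X$. By duality, it suffices to find, for each $\theta\in\mathcal F_0$, some $x'\in\mathcal X$ with
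$$\langle w,x'\rangle-\langle s^*\theta,x'-x\rangle\ge1-7\sigma. \tag{3}$$

*Case 1: $\langle s^*,|\theta|\rangle\ge2/\sigma$.* Take $x'=x-\sigma\operatorname{sgn}\theta$. This lies in $\mathcal X$, by (2) and because $\sigma\le x\le1-\sigma$. The left side of (3) is at least $-1+2=1$.

*Case 2: $\langle s^*,|\theta|\rangle<2/\sigma$.* Let $N=\sum_{j\in T}z_j$ and $H=\{N=0\}$. Define $x'=z_k$ on $G\cap H$, and $x'=x$ elsewhere.

We first bound the values of $x'$. Every feed satisfies $r_l\le u/\beta$, so $r_l(G^c)\le\beta^2$. For $l\notin T$, we also have $r_l(H^c)\le d\beta$. Therefore
$$v_k(x')\ge1-\eta-d\beta-\beta^2\ge1-3\sigma,\qquad v_l(x')\le\beta+d\beta+\beta^2\le2\sigma\quad(l\notin T\cup\{k\}).$$
Hence $x'\in\mathcal X$ and $\langle w,x'\rangle\ge1-5\sigma$.

It remains to show that $|\langle s^*\theta,x'-x\rangle|\le2\sigma$. We have
$$\frac{s^*}u=\eta+\frac{1-\eta}\beta\Big(\eta z_{k-1}+\frac{(1-\eta)N}d\Big).$$
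This is at least $\eta$ everywhere, and at least $(1-\sigma)^2/\sigma\ge1$ off $H$. The case assumption therefore gives
$$\mathbb E|\theta|\le\frac2{\sigma\eta},\qquad\mathbb E[|\theta|\mathbf 1_{H^c}]\le\frac2\sigma .$$
On $H$, the function $(s^*/u)(z_k-x)$ agrees with
$$\varphi=\eta\Big(1+\frac{(1-\eta)z_{k-1}}\beta\Big)\big(z_k-\sigma-(1-2\sigma)t_{k-1}z_{k-1}\big).$$
This function depends only on $(z_{k-1},z_k)$, and $|\varphi|\le2\eta/\beta$. Thus $f=\theta\varphi$ belongs to $\mathcal F$ and satisfies
$$\mathbb E|f|\le\frac4{\sigma\beta},\qquad \mathbb E[|f|\mathbf 1_{H^c}]\le\frac{4\eta}{\sigma\beta}.$$
Since $\psi_T=1$ on $H$,
$$|\langle s^*\theta,x'-x\rangle|=|\mathbb E[f\mathbf 1_G\mathbf 1_H]|\le|\mathbb E[f\mathbf 1_G\psi_T]|+\beta^{-d}\,\mathbb E[|f|\mathbf 1_{H^c}]\le\frac{4\beta^2}\sigma+\frac{4\eta}{\sigma\beta^{d+1}} .$$
The right side is at most $8\beta^2/\sigma\le2\sigma$, because $\eta\le\beta^{d+3}$ and $\beta\le\sigma/2$. This proves (3). $\square$

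### A.3 Proof of Theorem 1

Fix $T$ as in Lemma A.4.

**Part (a).** We show that some user *in $\mathcal X$* has regret at least $1-7\sigma$. Apply Lemma A.2 to $\alpha^*$ and $(x_t)$, obtaining $t$ and $\mu$.

Suppose that $\alpha(\mu)\ne\alpha^*$. Then some $l$ has $\alpha_l(\mu)<\alpha^*_l$, so $t_l=1$. Some $j$ has $\alpha_j(\mu)>\alpha^*_j\ge0$, so $t_j=0$. By Lemma A.1 and (2), $\operatorname{regret}(x_t)\ge1-4\sigma$.

Suppose instead that $\alpha(\mu)=\alpha^*$, so that $s(\mu)=s^*$. Then $\mu$ is also an equilibrium for the user $\tilde x$ of Lemma A.4. Since $\alpha_{k-1}(\mu)=\eta>0$, Lemma A.1 gives
$$\operatorname{regret}(\tilde x)\ge v_k(\tilde x)-v_{k-1}(\tilde x)\ge1-7\sigma .$$

**Part (b).** Suppose that every gain is at most $\gamma=1/(2d+5)$. A user $y$ can imitate any user $y'$, so
$$W(y)\ge W(y\to y')-\gamma\ge W(y')-\gamma-(2+\lambda)\|y-y'\|_\infty. \tag{4}$$
Let $x\in\mathcal X$ be the user from part (a), and let $j$ be a best feed for $x$. Since $W(x)\ge0$, we have $v_j(x)\ge1-7\sigma$. In particular, $j\in J\cup\{k\}$.

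Move from the fan of $j$ to $x$ along the segment $y_\tau=(1-\tau)z_j+\tau x$. Define
$$\rho_l(\tau)=v_j(y_\tau)-v_l(y_\tau),\qquad\rho(\tau)=v_j(y_\tau)-W(y_\tau).$$
Each $\rho_l$ is affine, and the following facts hold.

- For $l\ne j$, we have $\rho_l(0)=(1-\eta)(1-\beta)\ge1/2$.
- For $l\notin J\cup\{k\}$, we have $\rho_l(1)\ge1-10\sigma\ge1/2$. Hence $\rho_l\ge1/2$ on all of $[0,1]$.
- For either kind of selector, $W(y_\tau)$ is the value of a single feed. Hence $\rho(\tau)=\rho_l(\tau)$ for some $l$ depending on $\tau$.
- Since the platform serves fans, $\rho(0)=0$.

Choose $\gamma'$ strictly between $\gamma$ and $1/(2d+4)$. By (4), on a sufficiently fine grid of $[0,1]$, the function $\rho$ rises by at most $\gamma'$ per step. Call a positive grid point a *record* if $\rho$ there exceeds all its earlier grid values. The $m$-th record has value in $(0,m\gamma']$, which lies below $1/2$ for $m\le d+2$.

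Each of the first $d+2$ records must therefore be attained by some $\rho_l$ with $l\in(J\cup\{k\})\setminus\{j\}$. That $\rho_l$ has fallen below its initial value, so it is decreasing and cannot attain a later record. Only $d+1$ such indices exist, so there are at most $d+1$ records. Thus $\operatorname{regret}(x)=\rho(1)\le(d+1)\gamma'<1/2$, contradicting the choice of $x$.

**Part (c).** Take $s=s^*$ and $t=0$, so that $x=x_0$ is the constant $\sigma$. Let $\tilde x$ be given by Lemma A.4. The two users have the same expected log-likelihoods under $s$, so $S(x)=S(\tilde x)$. Finally, $v_k(x)=\sigma$ and $v_k(\tilde x)\ge1-7\sigma$. $\square$

### A.4 Proof of Theorem 2

Let $\delta=8^{-d}/16$, so that $\varepsilon\le\delta^2$. Let $\mathcal F$ be spanned by the log-odds and the constant function. If the claimed bound fails, then $(\dim\mathcal F)^2\le\delta^32^{-d}\binom{k-2}d$, and Lemma A.3 provides $G$ and $T$.

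Write $N=\sum_{j\in T}z_j$. For this menu, $r_j/u=\frac12+z_j$ and $\psi_T=(-1)^N$. Let $\alpha^*$ be uniform on $T$, with blend $s^*=u\cdot(\frac12+N/d)$.

**Steering.** For $t\in C_T$, let $x_t=\frac12+4\delta\sum_{j\in T}t_j(z_j-\frac12)$. Then $x_t\in[\frac14,\frac34]^{\mathcal Z}$ and $v_j(x_t)=\frac12+\delta t_j$ for all $j$. Take $t,\mu$ from Lemma A.2, and put
$$s=s(\mu),\qquad m=\sum_j(\alpha_j(\mu)-\alpha^*_j)_+.$$
If $m>0$, then some feed has $t_j=1$, while the feeds with $t_j=0$ carry weight at least $m$. Lemma A.1 then gives $\varepsilon\ge\delta m$. In all cases $m\le\delta$, and so $|s-s^*|\le\delta u$ pointwise.

**Trust forces an approximation.** Let $\|y\|_\infty\le\frac14$ and $\langle s\theta,y\rangle=0$ for all $\theta\in\mathcal F$. Then $\mu$ is an equilibrium for $x_t+y$, and $\langle s,y\rangle=0$. By Lemma A.1,
$$\varepsilon\ge v_k(x_t+y)-\langle s,x_t+y\rangle\ge\langle r_k,y\rangle-\delta .$$
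So $\langle r_k,y\rangle\le2\delta$ for all such $y$. By $\ell^1$–$\ell^\infty$ duality, some $\theta\in\mathcal F$ has $\sum_z|r_k(z)-s(z)\theta(z)|\le8\delta$.

Put $F=r_k/s^*$, so that $0\le F\le3$. Since $s,s^*\ge u/2$ and $r_k\le 3u/2$, we have $\mathbb E|\theta-r_k/s|\le16\delta$ and $|r_k/s-F|\le6\delta$. Hence $\mathbb E|\theta-F|\le22\delta$. It follows that $\mathbb E|\theta|\le4$ and $\mathbb E|\theta\mathbf 1_G-F|\le25\delta$. Lemma A.3 now gives
$$\mathbb E[F\psi_T]\le25\delta+4\delta=29\delta .$$

**The correlation is larger.** For $a>0$, expanding $a\int_0^1\tau^{a-1}(1-\tau)^d\,d\tau$ gives
$$\sum_{n=0}^d(-1)^n\binom dn\frac a{a+n}=\prod_{l=1}^d\frac l{l+a}.$$
We have $F=(\frac12+z_k)\cdot2a/(a+N)$ with $a=d/2$, and $z_k$ is independent of $N$. Therefore
$$\mathbb E[F\psi_T]=2^{1-d}\prod_{l=1}^d\frac l{l+d/2}\ge2^{1-d}\binom{2d}d^{-1}\ge2\cdot8^{-d}=32\delta,$$
a contradiction. $\square$

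## B Omitted proofs: upper bounds

Call a subspace $\mathcal F\subseteq\mathbb R^{\mathcal Z}$ *$\xi$-sufficient* if, for every blend $s$ and every feed $j$, some $\phi\in\mathcal F$ satisfies
$$\sum_z|s(z)\phi(z)-r_j(z)|\le\xi. \tag{5}$$

### B.1 From importance weights to trust

**Lemma B.1.** *If $\mathcal F$ is $\xi$-sufficient for $\xi=\varepsilon/4$, then some finite class with log-odds in $\mathcal F$ satisfies parts (a) and (b) of Theorem 3.*

*Proof.* Let $K=2/\min_{j,z}r_j(z)$. Any $\phi$ satisfying (5) has $\|\phi\|_\infty\le K$. Set
$$M=3K/\xi,\qquad h=M^{-2},\qquad \Theta=\{\theta\in\mathcal F:\|\theta\|_\infty\le M\}.$$
Take the log-odds of the class to be a finite $h$-net of $\Theta$ in the sup norm, contained in $\Theta$.

Fix an algorithm, a user $x$, and a surviving model $\hat q$ with log-odds $\theta$. This model is undominated in the first round, and $L$ is 1-Lipschitz in $\theta$ for the sup norm. Hence
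$$\max_{\theta'\in\Theta}\ \min_{\text{blends }s}\ \big[L(\theta';s,x)-L(\theta;s,x)\big]\le h .$$
The bracket is continuous, concave in $\theta'$, and linear in $s$, and both domains are compact and convex. By the minimax theorem, a single blend $s$ makes the bracket at most $h$ for all $\theta'\in\Theta$.

Let $g=s\cdot(x-\hat q)$ be the gradient of $L(\cdot\,;s,x)$ at $\theta$. Fix $j$, take $\phi$ from (5), and consider $\theta'=(1-h)\theta\pm h(M/K)\phi\in\Theta$. The second derivative of $\ln(1+e^y)$ is at most $1/4$, and $\|\theta'-\theta\|_\infty\le2hM$. Taylor's theorem gives
$$h\ \ge\ h\,\langle g,\pm(M/K)\phi-\theta\rangle-h/2 .$$
Pointwise, $\theta\cdot(x-\hat q)\le|\theta|/(1+e^{|\theta|})\le1$, so $\langle g,\theta\rangle\le1$. Thus $|\langle g,\phi\rangle|\le5K/(2M)\le\xi$. Together with (5), this yields
$$|\langle r_j,x-\hat q\rangle|\le|\langle g,\phi\rangle|+\xi\le\varepsilon/2 .$$
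Part (a) follows by convexity. It also follows that the best feed of every surviving model is within $\varepsilon$ of the best feed for $x$. Since gain is at most regret, part (b) holds. $\square$

### B.2 A small dictionary for intersections

A *chain* is a family of sets that is totally ordered by inclusion.

**Lemma B.2.** *Let $\nu$ be a distribution on $\mathcal Z$ and let $0<\delta<1$. Let $\mathcal C_1,\dots,\mathcal C_k$ be chains of subsets of $\mathcal Z$, each containing $\mathcal Z$ and having at most $m$ members. There is a family $\mathcal D$ of at most*
$$(km+1)^{\lceil2\sqrt k\ln(1/\delta)\rceil+2\sqrt k}$$
*sets with the following property. Every intersection $A=\bigcap_lA_l$ with $A_l\in\mathcal C_l$ contains disjoint members of $\mathcal D$ that cover all of $A$ except for $\nu$-mass at most $\delta$.*

*Proof.* For $\Omega\subseteq\mathcal Z$, let $B_l(\Omega)$ be the smallest member $B$ of $\mathcal C_l$ with $\nu(\Omega\setminus B)\le\nu(\Omega)/\sqrt k$. For $z\in\Omega$, let $E(z)=\{l:z\notin B_l(\Omega)\}$. Then $\sum_{z\in\Omega}\nu(z)|E(z)|\le\sqrt k\,\nu(\Omega)$. So the set
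$$\Omega^+=\{z\in\Omega:|E(z)|>2\sqrt k\}$$
has mass at most $\nu(\Omega)/2$.

Label each $z\in\Omega\setminus\Omega^+$ by the pairs $(l,C)$, where $l\in E(z)$ and $C$ is the smallest member of $\mathcal C_l$ containing $z$. Points with the same label form a *cell* of $\Omega$. There are at most $(km+1)^{2\sqrt k}$ cells. The cells and $\Omega^+$ are determined by $\Omega$, independently of $A$.

Let $n=\lceil2\sqrt k\ln(1/\delta)\rceil$. Consider the sets obtained from $\mathcal Z$ by at most $n$ operations, each of which either intersects with a chain member or replaces $\Omega$ by $\Omega^+$. Since intersecting with $\mathcal Z$ changes nothing, there are at most $(km+1)^n$ such sets. Let $\mathcal D$ consist of all their cells.

Given $A$, start with $\Omega=\mathcal Z$ and repeat the following while $\nu(\Omega)>\delta$.

1. If some $l$ has $\nu(\Omega\setminus A_l)>\nu(\Omega)/\sqrt k$, replace $\Omega$ by $\Omega\cap A_l$.
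2. Otherwise $B_l(\Omega)\subseteq A_l$ for all $l$. A point's label then determines its membership in every $A_l$, so each cell is contained in $A$ or disjoint from it. Collect the cells contained in $A$, and replace $\Omega$ by $\Omega^+$.

The collected cells are disjoint, and the uncovered part of $A$ always lies in $\Omega$. Each step multiplies $\nu(\Omega)$ by at most $1-1/(2\sqrt k)$, so the process stops within $n$ steps. $\square$

### B.3 Proof of Theorem 3

We use a standard fact about Chebyshev polynomials. For $K>1$, $0<\zeta<1$, and $n=\lceil\sqrt K\ln(2/\zeta)\rceil$, there is a polynomial $P$ of degree less than $n$ with
$$|1-yP(y)|\le\zeta\qquad\text{for }y\in[1,K]. \tag{6}$$
Indeed, take $1-yP(y)=T_n\big(\frac{K+1-2y}{K-1}\big)/T_n\big(\frac{K+1}{K-1}\big)$. Its absolute value on $[1,K]$ is at most $2\big(\frac{\sqrt K-1}{\sqrt K+1}\big)^n\le\zeta$.

By Lemma B.1, it remains to construct $\xi$-sufficient spaces of the stated dimensions, where $\xi=\varepsilon/4$.

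**Menus with bounded ratios.** Here $y=\Gamma s/r_j$ takes values in $[1,\Gamma^2]$. Apply (6) with $K=\Gamma^2$ and $\zeta=\xi$, and let $\phi=\Gamma P(y)$. Then $s\phi=r_j\,yP(y)$, so (5) holds. The function $\phi$ is a polynomial of degree less than $n=\lceil\Gamma\ln(8/\varepsilon)\rceil$ in the $k$ functions $r_l/r_j$. Taking all such monomials for all $j$ gives dimension at most $k(k+1)^n$.

**General menus.** Fix $j$, and set $\nu=r_j$ and $\delta=\xi/(4k^2)$. For a blend $s=\sum_l\alpha_lr_l$, define
$$A_{il}(\alpha)=\begin{cases}\{z:\alpha_ir_i(z)>\alpha_lr_l(z)\}&\text{if }l<i,\\ \{z:\alpha_ir_i(z)\ge\alpha_lr_l(z)\}&\text{if }l\ge i.\end{cases}$$
The sets $Y_i(\alpha)=\bigcap_lA_{il}(\alpha)$ partition $\mathcal Z$. If $Y_i(\alpha)$ is nonempty, then $\alpha_i>0$ and $s/(\alpha_ir_i)\in[1,k]$ on it.

For fixed $i$ and $l$, the sets $A_{il}(\alpha)$ are upper level sets of $r_i/r_l$, so they form a chain as $\alpha$ varies. We thin this chain. For each integer $0\le b\le1/\delta$, keep the smallest member of mass at least $b\delta$, if there is one. Also add $\mathcal Z$. The resulting chain $\mathcal C_{il}$ has at most $m=\lfloor1/\delta\rfloor+2$ members. Each $A_{il}(\alpha)$ contains a member of $\mathcal C_{il}$ that misses at most $\delta$ of its mass.

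Apply Lemma B.2 to $\mathcal C_{i1},\dots,\mathcal C_{ik}$. This gives a family $\mathcal D_{ji}$ of size $\exp(O(\sqrt k\ln^2(k/\xi)))$ that does not depend on $\alpha$. For every $\alpha$, the set $Y_i(\alpha)$ contains a disjoint subfamily $\mathcal D_{ji}(\alpha)$ that misses at most $(k+1)\delta$ of its mass. Summed over $i$, the uncovered mass is at most $k(k+1)\delta\le\xi/2$.

Take $P$ from (6) with $K=k$ and $\zeta=\xi/2$, and set
$$\phi=\sum_{i:\alpha_i>0}\ \sum_{Y\in\mathcal D_{ji}(\alpha)}\mathbf 1_Y\,\frac{r_j}{\alpha_ir_i}\,P\Big(\frac s{\alpha_ir_i}\Big).$$
On covered items, $|s\phi-r_j|\le(\xi/2)r_j$. On the remaining items, $\phi=0$. Thus (5) holds.

Finally, $\phi$ lies in the span of the functions
$$\mathbf 1_Y\,\frac{r_j}{r_i}\prod_l\Big(\frac{r_l}{r_i}\Big)^{e_l},\qquad i,j\in[k],\quad Y\in\mathcal D_{ji},\quad e_l\in\mathbb Z_{\ge0},\quad\sum_le_l<\lceil\sqrt k\ln(4/\xi)\rceil .$$
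This list does not depend on $s$. Its size is at most
$$k^2\cdot\max_{i,j}|\mathcal D_{ji}|\cdot(k+1)^{\lceil\sqrt k\ln(4/\xi)\rceil}=\exp\big(O(\sqrt k\ln^2(k/\varepsilon))\big).\qquad\square$$
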